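# RANK-TRIMMED MINIMAX ESTIMATORS OF A COVARIANCE MATRIX AND THE ORDER OF THE ATTAINABLE IMPROVEMENT

Claude

*Autonomous unpublished manuscript*

## Summary

A normal covariance matrix $\Sigma$ of order $p$ is estimated under Stein's loss from $k$ degrees of freedom. The *gain* of an estimator is the amount by which its risk falls below the minimax risk. We construct explicit estimators, minimax for all $k\ge p\ge2$, by deleting the neighbours in rank from a linearized form of Stein's eigenvalue correction.

Suppose $p\le(1-\delta)k$. One minimax estimator, with no tuning parameter, then has at every $\Sigma$ a gain of at least a constant times $k^{-2}\sum\rho_i^2$, where $\rho_i$ is a local density of the log-eigenvalues of $\Sigma$. No estimator can guarantee a gain of larger order over the matrices whose eigenvalue ratios are, up to a stated tolerance, at most those of $\Sigma$. The constants depend only on $\delta$.

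We also find an exact constant when $p/k\to0$. A block of $n\to\infty$ log-eigenvalues confined to an interval of length $w$, with $n/k\ll w^2\ll n$, contributes asymptotically $(2\pi^2/3)\,n^3/(kw)^2$ to the best guaranteed gain. This is attained without knowing the positions or widths of the blocks.

*Key words and phrases:* Covariance matrix, Wishart distribution, Stein's loss, minimax estimator, trimming, adaptive estimator, restricted parameter space.

## 1. Introduction

Let $S$ have the Wishart distribution $W_p(\Sigma,k)$, $k\ge p\ge2$. Let $R(\hat\Sigma,\Sigma)$ be the risk of an estimator under Stein's loss

$$\operatorname{tr}(\hat\Sigma\Sigma^{-1})-\log\det(\hat\Sigma\Sigma^{-1})-p .$$

James and Stein [12] showed that the minimax risk is

$$R_0=\sum_{i=1}^p\{\log c_i-E\log\chi^2_{k-i+1}\},\qquad c_i=k+p+1-2i .$$

Orthogonally equivariant minimax estimators were given by Takemura [23], Dey and Srinivasan [7] and Perron [18]. Sheena and Takemura [19] showed that such estimators are improved by putting their eigenvalues in order.

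Dey and Srinivasan [8] wanted an improvement that would survive the presence of extreme eigenvalues. Adapting the truncation of Stein [20] (see also Dey and Berger [6]), they shrank the sample log-eigenvalues after trimming them at an order statistic. They proposed to choose the trimming point from the data, and studied its choice by simulation at $\Sigma=I$.

Two questions lie behind that proposal. How much improvement is possible when some population eigenvalues are close together and the others are arbitrary? Can it be obtained without knowing which ones are close? We answer both, up to constants, when $p/k$ is bounded away from one. We use a new kind of trimming and do not analyse the selection rule of [8].

Define

$$\Gamma(\hat\Sigma,\Sigma)=R_0-R(\hat\Sigma,\Sigma),\qquad \Gamma^*(\mathcal C)=\sup_{\hat\Sigma}\inf_{\Sigma\in\mathcal C}\Gamma(\hat\Sigma,\Sigma).$$

An estimator is minimax when its gain $\Gamma$ is nonnegative everywhere. The supremum is over all estimators, so $R_0-\Gamma^*(\mathcal C)$ is the minimax risk of a statistician who is told that $\Sigma\in\mathcal C$.

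Let $x_1\ge\dots\ge x_p$ be the log-eigenvalues of $\Sigma$. Put $\tau_1=1$ and $\tau_d=(d/k)^{1/2}$ for $d\ge2$, and define

$$\rho_i(\Sigma)=\max_{s\le i<t}\frac{t-s}{x_s-x_t+\tau_{t-s}},\qquad \mathcal G(\Sigma)=\frac1{k^2}\sum_{i=1}^{p-1}\rho_i(\Sigma)^2 . \tag{1.1}$$

The maximum selects, separately for each $i$, the best way to trim the spectrum from above and below. For $d\ge2$ the term $\tau_d$ is the scale of the sampling noise in a block of $d+1$ eigenvalues. If $p\ge3$, then $\mathcal G(I)=(p-1)^2/k$. As all the gaps $x_i-x_{i+1}$ grow, $\mathcal G(\Sigma)$ tends to zero. Finally, let

$$\mathcal C(\Sigma)=\{\Sigma':\ x'_s-x'_t\le x_s-x_t+\tau_{t-s}\ \text{ for all } s<t\}. \tag{1.2}$$

Our main result (Theorems 3.1 and 4.1) is that one explicit minimax estimator $\hat\Sigma_*$ satisfies

$$\Gamma(\hat\Sigma_*,\Sigma)\ge C_\delta^{-1}\mathcal G(\Sigma),\qquad\text{while}\qquad\Gamma^*(\mathcal C(\Sigma))\le C_\delta\,\mathcal G(\Sigma), \tag{1.3}$$

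for every $\Sigma$ whenever $p\le(1-\delta)k$. Throughout, $C_\delta$ denotes a positive constant, depending only on $\delta$, that may change from line to line.

The optimality theory of eigenvalue shrinkage has been mainly asymptotic. Ledoit and Wolf [13], [14] treat bounded spectra with $p/k$ tending to a positive limit, and in [14] they smooth Stein's correction with a kernel. Donoho, Gavish and Johnstone [9] treat spiked spectra. Takemura and Sheena [24] treat the limit of infinitely dispersed eigenvalues. In contrast, (1.3) holds in finite samples for all spectra, and it determines the order of the guaranteed gain however small that gain is. Our upper bound follows the approach of Brown [4], Levit [15] and Bickel [2] to a normal mean, in which the gain is controlled by Fisher information.

Section 2 derives the estimators and bounds their gain in terms of sample eigenvalues. Section 3 passes to population eigenvalues. Section 4 bounds the gain of an arbitrary estimator, and Section 5 obtains the exact constant.

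## 2. Derivation of the rank-trimmed minimax estimators

Write $S=\sum l_ir_ir_i^t$, with $l_1>\dots>l_p$ and the $r_i$ orthonormal. Put $y_i=\log l_i$, $\partial_i=\partial/\partial y_i$ and $K=c_1$. For $i<j$ let

$$u_{ij}=y_i-y_j,\qquad a_{ij}=\frac{2l_j}{l_i-l_j}=\coth(u_{ij}/2)-1 .$$

With $F(u)=1/\sinh^2(u/2)$ we have $F(u_{ij})=a_{ij}^2+2a_{ij}=-2\partial_ia_{ij}=2\partial_ja_{ij}$. Define vectors $A^{(m)}$ by

$$A_i^{(m)}=\sum_{0<j-i\le m}a_{ij}-\sum_{0<i-j\le m}a_{ji},\qquad A=A^{(p)},$$

and let

$$T=\sum_{i<j}(j-i)a_{ij},\qquad U=-\sum_i\frac{A_i}{c_i}=\sum_{i<j}\frac{2(j-i)a_{ij}}{c_ic_j}.$$

Thus $2T/K^2\le U\le2T/c_p^2$. We also use the function $\kappa(z)=z-1-\log z$, which satisfies

$$\frac{(z-1)^2}{2\max(z,1)}\le\kappa(z)\le\frac{(z-1)^2}{2\min(z,1)},\qquad z>0. \tag{2.1}$$

Part (ii) of the first lemma is the identity of Stein [21] and Haff [10]. We include the proof because it will be applied to unbounded functions.

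**LEMMA 2.1.** *Let $\Sigma$ be fixed, or random with compact support in the positive definite matrices. Put $D_i=l_iE(r_i^t\Sigma^{-1}r_i\mid l)$.*

(i) *$D_i/l_i$ is nondecreasing in $i$, and $\partial_iD_i\le D_i$.*

(ii) *Let each $\psi_i(y)$ be a linear combination of the $a_{st}$ with $t\ge s+2$, plus a bounded, locally Lipschitz function whose derivatives are bounded by a polynomial in $l$. Then*

$$E\sum_i(D_i-c_i)\psi_i=E(A\cdot\psi+2\operatorname{div}\psi). \tag{2.2}$$

**PROOF.** By Muirhead [16], Section 3.2, the density of $y$ is

$$f(y)=\prod_il_i^{(k-p+1)/2}\prod_{i<j}(l_i-l_j)\ \Phi(l).$$

Here $\Phi$ is a constant times the average of $(\det\Sigma)^{-k/2}\exp(-\frac12\sum l_ir_i^t\Sigma^{-1}r_i)$ over $\Sigma$ and over Haar distributed frames $(r_i)$. Hence $D_i/l_i=-2\,\partial\log\Phi/\partial l_i$. The function $\log\Phi$ is symmetric and convex in $l$, which gives (i).

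Differentiation gives $2\partial_i\log f=c_i+A_i-D_i$, so (2.2) is an integration by parts. To justify it, note that the Vandermonde factor cancels the singularities of a product of two distinct $a$'s, and that $a_{st}^2\le a_{s,s+1}a_{st}$ for $t\ge s+2$. All the terms are therefore integrable. Also $f\psi$ vanishes on the walls $y_i=y_{i+1}$ and decays exponentially at infinity. ∎

If the $\psi_i$ are positive, the estimator $\hat\Sigma=\sum l_i\psi_ir_ir_i^t$ has gain

$$\Gamma(\hat\Sigma,\Sigma)=E\sum_i\{1-D_i\psi_i+\log(c_i\psi_i)\}. \tag{2.3}$$

For $\psi_i=1/c_i+e_i$ as in the lemma, positive or not, (2.2) gives

$$E\sum_i(1-D_i\psi_i)=E(U-c\cdot e-A\cdot e-2\operatorname{div}e). \tag{2.4}$$

The choice $e=0$ is the estimator of [7], whose gain is $EU$.

Stein [21] proposed $\psi_i=1/(c_i+A_i)$, which to first order is $1/c_i-A_i/c_i^2$. We trim from $A_i$ the terms coming from the $m$ eigenvalues on either side of $l_i$. Put

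$$q=\Big(\frac{p-1}{K}\Big)^{1/3},\qquad\theta=\frac1{K^2(1+2q)(1+q+2q^2)} .$$

Since $q^3<1/2$, we have $1/8\le\theta K^2\le1$. Also $\theta k^2\to1$ as $p/k\to0$. For $m\ge1$ let

$$e=-\theta(A-A^{(m)}),\qquad\phi_i=l_i(1/c_i+e_i),\qquad \hat\Sigma_m=\sum_i\phi_i^*r_ir_i^t, \tag{2.5}$$

where $\phi^*$ is the least squares nonincreasing fit to $\phi$.

We need two standard properties of this fit (Barlow et al. [1]). On each of its level sets, $\phi^*$ equals the mean of $\phi$. Moreover $\sum_{i\le j}\phi_i^*\ge\sum_{i\le j}\phi_i$, with equality for $j=p$.

Let $\mathcal N_m$ be the set of triples $h<i<j$ with $i-h\le m$, $j-i\le m$ and $j-h>m$.

**LEMMA 2.2.** *For $m\ge1$,*

$$\tfrac12|A^{(m)}|^2=\sum_{0<j-i\le m}\{F(u_{ij})-2(j-i)a_{ij}\}-\sum_{\mathcal N_m}a_{hi}a_{ij}.$$

*In particular, $\frac12|A|^2=\sum_{i<j}F(u_{ij})-2T$.*

**PROOF.** Since $1+2/a_{ij}=l_i/l_j$, every triple $h<i<j$ satisfies

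$$a_{hi}a_{hj}-a_{hi}a_{ij}+a_{hj}a_{ij}=-2a_{hj}.$$

Expand $\frac12|A^{(m)}|^2$. Each pair with $j-h\le m$ contributes $a_{hj}^2$, and each of the $j-h-1$ triples with these end points contributes $-2a_{hj}$. A triple in $\mathcal N_m$ contributes $-a_{hi}a_{ij}$. The other triples contribute nothing. ∎

The $\phi_i$ may be very large or negative. The next lemma shows that, after the monotone fit, the logarithmic term of the loss still obeys a quadratic bound.

**LEMMA 2.3.** *In (2.5) all the $\phi_i^*$ are positive, and*

$$\sum_i\log(c_i\phi_i^*/l_i)\ge c\cdot e-|e|^2/(2\theta).$$

**PROOF.** Since $a_{ij}(l_i-l_j)=2l_j$, every $s$ satisfies

$$\sum_{j\ge s}\phi_j\ge\{1/K-2\theta(p-1)\}\sum_{j\ge s}l_j>0 .$$

The smallest value $\phi_p^*$ is the mean of $\phi$ over such a tail, so it is positive.

Put $\hat D_i=l_i/\phi_i^*$. The level set property gives $\sum\phi_i/\phi_i^*=p$, and hence

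$$\sum_i\log(c_i/\hat D_i)=c\cdot e+\sum_i\{\kappa(\hat D_i/c_i)+(\hat D_i-c_i)e_i\}. \tag{2.6}$$

Let $M=(1+2q)K$, and write $\hat D_i-c_i=(\hat D_i\wedge M-c_i)+(\hat D_i-M)_+$. For $i<j$ we have $\hat D_j\ge e^{-u_{ij}}\hat D_i$ and $a_{ij}(1-e^{-u_{ij}})\le2$. Therefore

$$\sum_i(\hat D_i-M)_+e_i=-\theta\sum_{j-i>m}a_{ij}\{(\hat D_i-M)_+-(\hat D_j-M)_+\}\ge-2\theta(p-1)\sum_i\hat D_i1\{\hat D_i>M\}.$$

For the other part,

$$(\hat D_i\wedge M-c_i)e_i\ge-\tfrac\theta2(\hat D_i\wedge M-c_i)^2-e_i^2/(2\theta).$$

By (2.6) it remains to show that, for $D>0$ and $0<c\le K$,

$$\kappa(D/c)\ge\tfrac\theta2(D\wedge M-c)^2+2\theta(p-1)D\,1\{D>M\}.$$

For $D\le M$ this follows from (2.1) and $\theta\le1/(KM)$. For $D>M$, (2.1) shows that the left side is at least $D(1-c/M)^2/(2K)$. The right side is at most

$$\frac\theta2D(1-c/M)^2\Big\{M+\frac{4(p-1)}{(1-K/M)^2}\Big\},$$

and the expression in braces equals $M(1+q+2q^2)=1/(\theta K)$. ∎

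**THEOREM 2.1.** *Let*

$$V_m=\sum_{\mathcal N_m}\{\coth(u_{hi}/2)\coth(u_{ij}/2)-1\},\qquad\gamma_m=\max\Big(1-\frac{\pi^2}{12},\,1-\frac3m\Big).$$

*For all $k\ge p\ge2$, $m\ge1$ and $\Sigma$,*

$$\Gamma(\hat\Sigma_m,\Sigma)\ge\theta\gamma_mEV_m .$$

*In particular, $\hat\Sigma_m$ is minimax.*

**PROOF.** As in [19], Lemma 2.1(i) and summation by parts give $\sum(D_i/l_i)\phi_i^*\le\sum(D_i/l_i)\phi_i$. By (2.3), (2.4) and Lemma 2.3,

$$\Gamma(\hat\Sigma_m,\Sigma)\ge E\{U-A\cdot e-|e|^2/(2\theta)-2\operatorname{div}e\}.$$

Here $U\ge2\theta T$, and

$$-A\cdot e-\frac{|e|^2}{2\theta}=\frac\theta2(|A|^2-|A^{(m)}|^2),\qquad\operatorname{div}e=\theta\sum_{d>m}F_d ,$$

where $F_d=\sum_iF(u_{i,i+d})$ and $F_d=0$ for $d\ge p$. Lemma 2.2 now yields

$$\Gamma(\hat\Sigma_m,\Sigma)\ge\theta E\Big\{2\sum_{0<j-i\le m}(j-i)a_{ij}+\sum_{\mathcal N_m}a_{hi}a_{ij}-\sum_{d>m}F_d\Big\}.$$

The summand of $V_m$ is $a_{hi}a_{ij}+a_{hi}+a_{ij}$. A pair of indices at distance $d\le m$ is the first pair of at most $d$ triples in $\mathcal N_m$, and the second pair of at most $d$. Thus

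$$\Gamma(\hat\Sigma_m,\Sigma)\ge\theta E\Big(V_m-\sum_{d>m}F_d\Big). \tag{2.7}$$

We next compare the two terms. The function $F$ is decreasing and convex, and $F(nu)\le F(u)/n^2$ for integers $n\ge1$. Hence $F(u_1+\dots+u_n)\le n^{-3}\sum F(u_j)$. It follows that $F_d$ is nonincreasing in $d$ and that $F_{nd}\le F_d/n^2$. For every $d_0\ge1$, therefore,

$$\sum_{d\ge d_0}F_d\le\frac{\pi^2}6d_0F_{d_0}. \tag{2.8}$$

Since $\log\coth$ is convex, the summand of $V_m$ is at least $F(u_{hj}/2)\ge4F(u_{hj})$. Counting the middle indices gives

$$V_m\ge4\sum_{d=m+1}^{2m}(2m+1-d)F_d . \tag{2.9}$$

Take $d_0=m+1$ in (2.8) and keep only the first term of (2.9). This gives $\sum_{d>m}F_d\le(\pi^2/12)V_m$.

Now take $d_0=m+1+\lfloor m/2\rfloor$ and put $\bar F=\sum_{d=m+1}^{d_0}F_d$. Then $V_m\ge2m\bar F$ and $d_0F_{d_0}\le3\bar F$. Hence

$$\sum_{d>m}F_d\le(1+\pi^2/2)\bar F\le(3/m)V_m .$$

Substitution of the two bounds in (2.7) proves the theorem. ∎

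The quantity $V_m$ is exponentially small when all the gaps are large, and a second estimator is needed for that range. Put $v_i=1/(1+u_{i,i+1})$ for $1\le i<p$ and $v_0=v_p=0$. Let

$$\hat\Sigma_0=\sum_il_i\Big(\frac1{c_i}+\frac{v_i-v_{i-1}}{K^2}\Big)r_ir_i^t .$$

**THEOREM 2.2.** *For all $k\ge p\ge2$ and $\Sigma$, $\ \Gamma(\hat\Sigma_0,\Sigma)\ge\frac52K^{-2}E|v|^2$.*

**PROOF.** Here $e_i=(v_i-v_{i-1})/K^2$, so $|c_ie_i|\le1/K\le1/3$. By (2.3) and (2.4),

$$\Gamma(\hat\Sigma_0,\Sigma)=E\Big\{U-A\cdot e-2\operatorname{div}e-\sum_i\kappa(1+c_ie_i)\Big\}.$$

Since $a_{ij}$ decreases in $u_{ij}$, we have $A_i-A_{i+1}\le2a_{i,i+1}$. Therefore

$$A\cdot e=K^{-2}\sum_{i<p} v_i(A_i-A_{i+1})\le U.$$

Also $\operatorname{div}e=-2|v|^2/K^2$. Finally, (2.1) gives $\sum\kappa(1+c_ie_i)\le\frac34K^2|e|^2\le\frac32|v|^2/K^2$. ∎

## 3. Adaptation to the population eigenvalues

We need to know that a block of close population eigenvalues produces close sample eigenvalues of the same ranks, whatever the rest of the spectrum may be. The proof compares $\Sigma$ with a dispersed limit of the kind studied in [24].

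**LEMMA 3.1.** *For $\delta,\eta\in(0,1)$ there is a constant $C=C(\delta,\eta)$ such that, for $p\le(1-\delta)k$, all $\Sigma$ and all $s<t$,*

$$\Pr\{y_s-y_t\le x_s-x_t+C\sqrt{(t-s)/k}\}\ge1-\eta .$$

**PROOF.** We may take $\Sigma=\operatorname{diag}(e^{x_1},\dots,e^{x_p})$. Let $\Pi$ be the projection on the first $h$ coordinates, and put $P_i=r_i^t\Pi r_i$.

*Step 1: $E(P_i\mid l)$ is nonincreasing in $i$.* Given $l$, the frame $(r_i)$ has Haar density proportional to $\exp(\sum l_ir_i^t\Theta r_i)$, where $\Theta=-\Sigma^{-1}/2$. By continuity we may assume that the diagonal of $\Theta$ is strictly decreasing.

Consider a symmetric matrix Brownian motion $X$ started at $\Theta$, scaled so that its density at time one is proportional to $\exp\{-\operatorname{tr}(X-\Theta)^2/2\}$. Given that its eigenvalues at time one are $l$, its eigenvectors have the law just described.

We use Theorems 2.3 and 3.1 of Bourgade and Yau [3], the latter with one particle. They state that the eigenvalues $\mu_1>\dots>\mu_p$ of $X$ never meet. They also state that, given the whole eigenvalue path, the mean squared projections of the eigenvectors on any fixed vector solve

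$$\dot{\bar P}_i=\sum_{j\ne i}q_{ij}(\bar P_j-\bar P_i),\qquad q_{ij}=\frac{\text{const}}{(\mu_i-\mu_j)^2}>0 .$$

By linearity the same equation holds for the mean squared projections $\bar P_i$ on the range of $\Pi$.

The differences $\bar P_i-\bar P_{i+1}$ therefore solve a linear system with continuous coefficients. In the equation for the $i$th difference, the coefficient of the $g$th is

$$\sum_{j\le g}(q_{ij}-q_{i+1,j})\quad\text{if }g<i,\qquad\sum_{j>g}(q_{i+1,j}-q_{ij})\quad\text{if }g>i .$$

Both are nonnegative, so the system preserves nonnegativity. Initially $\bar P=(1,\dots,1,0,\dots,0)$, and thus the differences are nonnegative at time one. Conditioning on the end point proves the claim for almost every $l$. By continuity it holds for every $l$.

*Step 2: dispersing the other eigenvalues.* For $\sigma\ge0$ put $S_\sigma=e^{\sigma\Pi/2}Se^{\sigma\Pi/2}$. This is Wishart with $x_1,\dots,x_h$ increased by $\sigma$, and its log-eigenvalues satisfy $dy_i/d\sigma=P_i$. Let $g$ be bounded and nondecreasing, with a bounded continuous derivative. By Step 1,

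$$\frac d{d\sigma}Eg(y_s-y_t)=E\{g'(y_s-y_t)(P_s-P_t)\}\ge0 .$$

Thus $y_s-y_t$ increases stochastically with $\sigma$.

First take $h=t$. As $\sigma\to\infty$, the matrix $e^{-\sigma}S_\sigma$ tends to the leading $t\times t$ block of $S$, bordered by zeros. It therefore suffices to bound $y_s-y_t$ for that block.

Now work in dimension $t$ and take $h=s-1$. Put $n=t-s+1$ and $\nu=k-s+1$. Then $S_\sigma^{-1}$ tends to the trailing $n\times n$ block of $S^{-1}$, bordered by zeros. The inverse of this block is $\Lambda^{1/2}W\Lambda^{1/2}$, where $\Lambda=\operatorname{diag}(e^{x_s},\dots,e^{x_t})$ and $W\sim W_n(I,\nu)$. Consequently $y_s-y_t$ is stochastically smaller than

$$x_s-x_t+\log\operatorname{cond}W,$$

where $\operatorname{cond}$ denotes the ratio of the extreme eigenvalues.

*Step 3: the white Wishart matrix.* By Davidson and Szarek [5], Theorem II.13, with probability at least $1-2e^{-z^2/2}$ all the eigenvalues of $W^{1/2}$ lie within $\sqrt n+z$ of $\sqrt\nu$. Choose $z$ with $2e^{-z^2/2}=\eta$.

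We have $\nu\ge\delta k$ and $n/\nu\le p/k\le1-\delta$, so $\sqrt\nu-\sqrt n\ge\delta\sqrt\nu/2$. If $z\le\delta\sqrt\nu/4$, the event above implies

$$\log\operatorname{cond}W\le\frac{16(\sqrt n+z)}{\delta\sqrt\nu}\le C\sqrt{(t-s)/k}.$$

Only finitely many triples $(n,\nu,k)$ remain, and they are covered by increasing $C$. ∎

**THEOREM 3.1.** *The estimator*

$$\hat\Sigma_*=\tfrac12(\hat\Sigma_0+\hat\Sigma_1)$$

*is minimax for all $k\ge p\ge2$. If $p\le(1-\delta)k$, then for every $\Sigma$,*

$$\Gamma(\hat\Sigma_*,\Sigma)\ge C_\delta^{-1}\mathcal G(\Sigma).$$

**PROOF.** The loss is convex in $\hat\Sigma$, so the gain of $\hat\Sigma_*$ is at least the mean of the gains of $\hat\Sigma_0$ and $\hat\Sigma_1$. This proves minimaxity.

Put $b_j=1/u_{j,j+2}$ for $j\le p-2$, and $b_{p-1}=0$. The proof of Theorem 2.1 showed that $V_1\ge\sum_jF(u_{j,j+2}/2)$. If $u_{j,j+2}\le1$, then $b_j^2\le F(u_{j,j+2}/2)$. Otherwise $b_j\le2v_j$. Thus $|b|^2\le V_1+4|v|^2$.

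Let $b_i^*$ be the largest mean of $b$ over an interval of indices containing $i$. The maximal theorem of Hardy and Littlewood [11] bounds $|b^*|^2$ by an absolute constant times $|b|^2$. Since $K\le2k$, Theorems 2.1 and 2.2 give

$$\Gamma(\hat\Sigma_*,\Sigma)\ge\frac1{Ck^2}\sum_{i=1}^{p-1}E(b_i^{*2}+v_i^2), \tag{3.1}$$

with $C$ absolute.

Fix $i$, let $(s,t)$ attain the maximum in (1.1), and put $d=t-s$. By Lemma 3.1, with probability at least $1/2$,

$$y_s-y_t\le C_\delta(x_s-x_t+\tau_d)=C_\delta\,d/\rho_i .$$

Suppose this event occurs. If $d=1$, then $\rho_i\le1$, and so $v_i\ge\rho_i/(1+C_\delta)$. If $d\ge2$, then $\sum_{j=s}^{t-2}u_{j,j+2}\le2(y_s-y_t)$, and the Cauchy–Schwarz inequality gives

$$b_i^*\ge\frac1d\sum_{j=s}^{t-2}b_j\ge\frac{(d-1)^2}{2d(y_s-y_t)}\ge\frac{\rho_i}{8C_\delta}.$$

In both cases the $i$th term of (3.1) is at least $\rho_i^2$ times a positive constant depending only on $\delta$. ∎

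## 4. An upper bound for the gain of any estimator

The measure $d^*\Sigma=(\det\Sigma)^{-(p+1)/2}d\Sigma$ is invariant under $\Sigma\mapsto G\Sigma G^t$ for every nonsingular $G$. In spectral coordinates it is a constant times the product of Haar measure and

$$J(x)\,dx,\qquad J(x)=\prod_{i<j}\sinh\{(x_i-x_j)/2\}.$$

Let $\xi\ge0$ be a Lipschitz function with compact support on $\{x_1\ge\dots\ge x_p\}$, such that $\omega=J\xi$ is a probability density. We give $\Sigma$ the prior under which $x$ has density $\omega$ and the eigenvectors $o_1,\dots,o_p$ form an independent Haar frame. Put

$$\mathcal E=4E|\nabla\log\xi(x)|^2-(p^3-p)/3 .$$

**LEMMA 4.1.** *For $k\ge p$, $0<\varepsilon<1$ and any estimator $\hat\Sigma$, the prior mean of the gain satisfies*

$$E\,\Gamma(\hat\Sigma,\Sigma)\le\frac{\mathcal E}{2c_p^2}\Big\{\frac1{1-\varepsilon}+\frac{4p}{\varepsilon^3c_p}\Big\}.$$

**PROOF.** Assume $\mathcal E<\infty$, and let $D_i$ be as in Lemma 2.1 for this prior. By orthogonal invariance, $E(\Sigma^{-1}\mid S)=\sum(D_i/l_i)r_ir_i^t$. The Bayes estimator is the inverse of this matrix. By (2.3), and (2.4) with $e=0$,

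$$E\,\Gamma(\hat\Sigma,\Sigma)\le E\sum_i\log(c_i/D_i)=E\sum_i\kappa(D_i/c_i)+EU. \tag{4.1}$$

We first bound $Q=E\sum(D_i-c_i)^2$. The marginal density of $S$ with respect to $d^*S$ is

$$g(S)=\text{const}\int\det(\Sigma^{-1}S)^{k/2}e^{-\operatorname{tr}(\Sigma^{-1}S)/2}\,\xi(x(\Sigma))\,d^*\Sigma .$$

It is proportional to $(\det S)^{k/2}\Phi(l)$, so $2\partial_i\log g=k-D_i$. By invariance, $g(GSG^t)$ is the same integral with $\xi(x(G\Sigma G^t))$ in place of $\xi(x(\Sigma))$.

Fix $S$, take $G=\exp(\sigma r_ir_i^t/2)$, and differentiate at $\sigma=0$. The Lipschitz assumption permits differentiation under the integral, and we obtain

$$k-D_i=2E\Big\{\sum_j(r_i^to_j)^2\frac{\partial\log\xi}{\partial x_j}\ \Big|\ S\Big\}.$$

The matrix with entries $(r_i^to_j)^2$ is doubly stochastic. Jensen's inequality therefore gives

$$E\sum_i(D_i-k)^2\le4E|\nabla\log\xi|^2.$$

Now $\sum(c_i-k)^2=(p^3-p)/3$ and $\sum(c_i-k)A_i=2T$. Also $E(D_i-c_i)=EA_i$ by (2.2). Expanding $D_i-k=(D_i-c_i)+(c_i-k)$ yields

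$$Q+4ET\le\mathcal E. \tag{4.2}$$

It remains to control small values of $D_i$. Put $D_0=(1-\varepsilon)c_p$. For $D_i<D_0$ we have $\kappa(D_i/c_i)\le\kappa(D_0/c_i)+\log(D_0/D_i)$. Hence, by (2.1), in all cases

$$\kappa(D_i/c_i)\le\frac{(D_i-c_i)^2}{2c_pD_0}+\log_+(D_0/D_i). \tag{4.3}$$

Apply (2.2) to $\psi_i=\min\{\log_+(D_0/D_i),N\}$. This is allowed because the prior has compact support, so that $|\partial_j\log D_i|\le1+\text{const}\cdot l_j$. Lemma 2.1(i) gives

$$-\partial_i\psi_i\le1\{D_i<D_0\},\qquad \psi_j-\psi_i\le u_{ij}1\{D_j<D_0\}\quad(i<j),$$

almost everywhere. Since $a_{ij}u_{ij}\le2$,

$$\begin{aligned}\varepsilon c_pE\sum_i\psi_i&\le E\sum_i(c_i-D_i)\psi_i=E\Big\{\sum_{i<j}a_{ij}(\psi_j-\psi_i)-2\operatorname{div}\psi\Big\}\\&\le2p\sum_i\Pr(D_i<D_0)\le\frac{2pQ}{(\varepsilon c_p)^2}.\end{aligned}$$

Let $N\to\infty$. By (4.3) and $U\le2T/c_p^2$, the right side of (4.1) is at most

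$$\frac Q{2(1-\varepsilon)c_p^2}+\frac{2pQ}{(\varepsilon c_p)^3}+\frac{2ET}{c_p^2}.$$

The lemma follows from (4.2). ∎

**LEMMA 4.2.** *Suppose $\xi$ is the restriction of a nonnegative, compactly supported $C^2$ function on $\mathbb R^p$. Then*

$$\mathcal E=E\Big\{-4\frac{\Delta\omega}{\omega}-4\Delta\log\omega-2\sum_{i<j}F(x_i-x_j)\Big\}. \tag{4.4}$$

**PROOF.** For such a function $|\nabla\xi|^2/\xi$ is bounded, so $\mathcal E$ is finite. Put $H=2\nabla\log J$ and $Y=\nabla\log\omega$, and abbreviate the sum in (4.4) to $\sum F$. Since $H_i=c_i-k+A_i(x)$, Lemma 2.2 gives

$$|H|^2=(p^3-p)/3+2\textstyle\sum F,\qquad\operatorname{div}H=-\sum F .$$

The field $\omega(H-2Y)=-2J\nabla\xi$ has compact support and vanishes on the walls. Hence $E\{(H-2Y)\cdot Y+\operatorname{div}(H-2Y)\}=0$. Adding four times this quantity to $4E|\nabla\log\xi|^2=E|H-2Y|^2$, we get

$$4E|\nabla\log\xi|^2=E(|H|^2+4\operatorname{div}H-4|Y|^2-8\operatorname{div}Y).$$

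This is (4.4), because $\Delta\omega/\omega=|Y|^2+\operatorname{div}Y$. ∎

**THEOREM 4.1.** *Let $2\le p\le(1-\delta)k$. For every $\Sigma$,*

$$C_\delta^{-1}\mathcal G(\Sigma)\le\inf_{\Sigma'\in\mathcal C(\Sigma)}\Gamma(\hat\Sigma_*,\Sigma')\le\Gamma^*(\mathcal C(\Sigma))\le C_\delta\,\mathcal G(\Sigma).$$

**PROOF.** If $\Sigma'\in\mathcal C(\Sigma)$, then $\rho_i(\Sigma')\ge\rho_i(\Sigma)/2$. The first inequality therefore follows from Theorem 3.1. The second holds by definition.

For the third, fix a probability density $\chi$ that is the square of a smooth function with compact support in $(1/2,1)$. Its Fisher information $I_\chi$ is finite. Given $h_1,\dots,h_p>0$, let the variables $(x_i-x_{i+1})/h_i$, $i<p$, and $x_p/h_p$ be independent with density $\chi$.

Then $E(\Delta\omega/\omega)=0$, and Lemma 4.2 gives

$$\mathcal E\le4E|\nabla\log\omega|^2\le8I_\chi\sum_{i=1}^ph_i^{-2}.$$

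Apply Lemma 4.1 with $\varepsilon=1/2$, use $c_p\ge\delta k$, and let $h_p\to\infty$. We obtain

$$\Gamma^*\big(\{\Sigma':x'_i-x'_{i+1}\le h_i\text{ for all }i<p\}\big)\le\frac{C_\delta}{k^2}\sum_{i=1}^{p-1}h_i^{-2}. \tag{4.5}$$

Take $h_i=1/\rho_i(\Sigma)$. By (1.1), $\sum_{i=s}^{t-1}h_i\le x_s-x_t+\tau_{t-s}$ for all $s<t$. The class in (4.5) is thus contained in $\mathcal C(\Sigma)$, and the theorem follows. ∎

We now specialize to the situation for which trimming was introduced. A *block* is a set $B=\{s,\dots,t\}$ of consecutive indices, and its size is $n_B$. Given disjoint blocks and numbers $w_B>0$, let

$$\mathcal T=\{\Sigma:\ x_{\min B}-x_{\max B}\le w_B\ \text{ for each of the blocks } B\}. \tag{4.6}$$

The levels of the blocks and the eigenvalues outside them are unrestricted, apart from their order.

**COROLLARY 4.1.** *Let $p\le(1-\delta)k$, and suppose $n_B\ge3$ and $w_B^2\ge n_B/k$ for every block. Then both $\Gamma^*(\mathcal T)$ and $\inf_{\mathcal T}\Gamma(\hat\Sigma_*,\cdot)$ are within a factor $C_\delta$ of*

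$$\sum_B\frac{n_B^3}{k^2w_B^2}.$$

**PROOF.** For $\Sigma\in\mathcal T$, each of the $n_B-1$ gaps inside $B$ has $\rho_i\ge(n_B-1)/(2w_B)$. Theorem 3.1 gives the lower bound. For the upper bound, use (4.5) with $h_i=w_B/(n_B-1)$ for the gaps inside $B$, and let the other $h_i$ tend to infinity. ∎

Under these conditions, knowledge of all the trimming points and widths raises the guaranteed gain by at most a bounded factor.

*Remark 4.1.* The special value $\tau_1=1$ in (1.1) cannot be replaced by $k^{-1/2}$. Let $p=2$, $g=x_1-x_2$ and $b=\frac12\log k$. Take $\xi$ proportional to

$$\sin^2(\pi b^{-1}\log g)\,\chi\{(x_1+x_2)/h\}\qquad\text{for }k^{-1/2}\le g\le1,$$

and zero elsewhere. On this range $J$ is comparable to $g$. For large $h$, direct integration gives $\mathcal E\le Cb^{-2}Eg^{-2}$ with $C$ absolute.

By Lemma 4.1, every estimator has gain at most an absolute constant times $(kg\log k)^{-2}$ at some $\Sigma$ with $k^{-1/2}\le g\le1$. With $\tau_1=k^{-1/2}$, Theorem 3.1 would require a gain of order $(kg)^{-2}$ there. So the adaptation that is possible for three close eigenvalues is impossible for two. This parallels the requirement in [8] that the trimming point be at least three.

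## 5. The exact constant

When $p/k$ is small and the blocks are large, trimming more neighbours removes the constant factor in Corollary 4.1. The prior used for the upper bound is a Jacobi ensemble. Its square root is the ground state of a trigonometric Sutherland model (see [17], [22]), and we derive the identities that we need.

**THEOREM 5.1.** *Consider a sequence of problems with $p/k\to0$, integers $m\to\infty$, and classes (4.6) with at least one block. Suppose that, uniformly over the blocks,*

$$n_B\ge m^2,\qquad\frac{n_B}{kw_B^2}\to0,\qquad\frac{w_B^2}{n_B}\to0 .$$

*Then*

$$\inf_{\Sigma\in\mathcal T}\Gamma(\hat\Sigma_m,\Sigma)\ \sim\ \Gamma^*(\mathcal T)\ \sim\ \frac{2\pi^2}3\sum_B\frac{n_B^3}{k^2w_B^2}.$$

**PROOF.** *Lower bound.* Let $Z_m$ be the sum of $1/(d_1d_2)$ over the pairs with $1\le d_1,d_2\le m$ and $d_1+d_2>m$. Passing from $m-1$ to $m$ adds terms with sum $m^{-2}+(2/m)\sum_{d<m}1/d$. It removes terms with sum $(2/m)\sum_{d<m}1/d$. Hence

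$$Z_m=\sum_{d\le m}d^{-2}\to\pi^2/6.$$

Fix a block $\{s,\dots,t\}$ with size $n$ and width $w$, and put $N=n-2m$. For a pair $(d_1,d_2)$ as above, consider the $N$ triples

$$(h,i,j)=(h,\ h+d_1,\ h+d_1+d_2),\qquad s\le h<s+N.$$

They lie in the block and belong to $\mathcal N_m$. Over these triples, $\sum u_{hi}\le d_1u_{st}$ and $\sum u_{ij}\le d_2u_{st}$. By $\coth z\ge1/z$ and Hölder's inequality,

$$\sum\coth(u_{hi}/2)\coth(u_{ij}/2)\ge\sum\frac4{u_{hi}u_{ij}}\ge\frac{4N^3}{d_1d_2u_{st}^2}.$$

The triples inside the block thus contribute at least $4Z_mN^3/u_{st}^2-m^2n$ to $V_m$. Eventually $p\le k/2$. For fixed $\eta$ and all $\Sigma\in\mathcal T$, Lemma 3.1 then bounds the expected contribution below by

$$\frac{4(1-\eta)Z_mN^3}{(w+C\sqrt{n/k})^2}-m^2n=(1-\eta+o(1))\frac{2\pi^2}3\frac{n^3}{w^2}.$$

Here we used $m^2n\le n^2=o(n^3/w^2)$. All the terms of $V_m$ are nonnegative, so we may add over the blocks. Since $\theta\gamma_m\sim k^{-2}$ and $\eta$ is arbitrary, Theorem 2.1 gives the required lower bound for $\inf_{\mathcal T}\Gamma(\hat\Sigma_m,\cdot)$.

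*Upper bound.* Treat each index outside the given blocks as a block of size one, with a width that will tend to infinity. Assign to the blocks disjoint closed intervals of lengths $w_B$, in the correct order. Under the prior, different blocks are independent.

For a block of size $n$ with interval $[z,z+w]$, put $\alpha_i=\pi(x_i-z)/w$ and $\beta=2+\sqrt n$. Its density is

$$\omega_B\propto\prod_{i<j}(\cos\alpha_j-\cos\alpha_i)\prod_i\sin^\beta\alpha_i ,$$

where the indices run over $B$. The prior is supported in $\mathcal T$. The ratios $(\cos\alpha_j-\cos\alpha_i)/\sinh\{(x_i-x_j)/2\}$ are smooth and are nonnegative for $\alpha_i,\alpha_j\in[0,\pi]$. Since $\beta\ge3$, Lemma 4.2 applies. After dropping the negative terms $-2F$ for pairs in different blocks, the integrand in (4.4) is a sum over blocks.

We compute the term of one block, using the Laplacian $\Delta_\alpha$ in the angles. The operator $\partial_\alpha^2+2\beta\cot\alpha\,\partial_\alpha$ maps $\cos^j\alpha$ to $-j(j+2\beta)\cos^j\alpha$ plus lower powers of $\cos\alpha$. Summed over the coordinates, it therefore multiplies the Vandermonde determinant in the cosines by $-\sum_{j=0}^{n-1}j(j+2\beta)$. Also

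$$(\sin^\beta\alpha)''=\{\beta(\beta-1)\csc^2\alpha-\beta^2\}\sin^\beta\alpha .$$

It follows that

$$\frac{\Delta_\alpha\omega_B}{\omega_B}=-\sum_{j=0}^{n-1}(j+\beta)^2+\beta(\beta-1)\sum_i\csc^2\alpha_i .$$

Factoring each difference of cosines into two sines gives

$$\Delta_\alpha\log\omega_B=-\frac12\sum_{i<j}\Big(\csc^2\frac{\alpha_i-\alpha_j}2+\csc^2\frac{\alpha_i+\alpha_j}2\Big)-\beta\sum_i\csc^2\alpha_i .$$

The term of the block in (4.4) is therefore

$$\begin{aligned}&\frac{4\pi^2}{w^2}\sum_{j=0}^{n-1}(j+\beta)^2+\frac{\pi^2}{w^2}\Big\{2\sum_{i<j}\csc^2\frac{\alpha_i+\alpha_j}2-4\beta(\beta-2)\sum_i\csc^2\alpha_i\Big\}\\&\qquad+2\sum_{i<j}\Big\{\frac{\pi^2}{w^2}\csc^2\frac{\alpha_i-\alpha_j}2-F(x_i-x_j)\Big\}.\end{aligned} \tag{5.1}$$

Since $\sin^2\{(\alpha_i+\alpha_j)/2\}\ge\sin\alpha_i\sin\alpha_j$,

$$2\sum_{i<j}\csc^2\frac{\alpha_i+\alpha_j}2\le(n-1)\sum_i\csc^2\alpha_i .$$

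As $4\beta(\beta-2)\ge n-1$, the first expression in braces in (5.1) is nonpositive.

For the second, use $\csc^2z\le z^{-2}+1$ on $(0,\pi/2]$ and $\sinh^{-2}z\ge z^{-2}-1/3$ on $(0,\infty)$. The singular parts cancel, and the expression is at most $\pi^2/w^2+1/3$. Thus (5.1) is at most

$$\frac{4\pi^2}{3}\frac{(n+\beta)^3}{w^2}+n(n-1)\Big(\frac{\pi^2}{w^2}+\frac13\Big).$$

For the given blocks this is $(1+o(1))(4\pi^2/3)n^3/w^2$, uniformly. For the added blocks of size one it can be made arbitrarily small by increasing their widths. Hence

$$\mathcal E\le(1+o(1))\frac{4\pi^2}3\sum_B\frac{n_B^3}{w_B^2}.$$

Lemma 4.1 with $\varepsilon=(p/k)^{1/4}$ gives $\Gamma^*(\mathcal T)\le(1+o(1))\mathcal E/(2k^2)$, which completes the proof. ∎

*Remark 5.1.* The estimator $\hat\Sigma_m$ uses neither the number of blocks nor their positions or widths. A slowly growing $m$ serves simultaneously for all the classes in Theorem 5.1 whose blocks have at least $m^2$ members. By Theorem 2.1 the estimator is exactly minimax at every stage of the sequence.

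*Remark 5.2.* Minimaxity and the bounds of Section 2 hold down to $k=p$. The order of the best gain when $p/k\to1$ is not determined here, nor is the exact constant outside the range of Theorem 5.1.
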